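# The Price of Continuity in Practical Complete Tracking With Slew-Limited Unidirectional Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with a steerable unidirectional thruster must choose which way to turn when its thrust demand passes through zero. We determine how much accuracy is lost when the thruster's motion must depend continuously on the reference. The thruster slews at a rate of at most $\Omega$, with no limit on thrust or angular acceleration. The outer loop has Lipschitz drift, a constant actuation matrix with orthonormal columns, and an exponentially stabilizing baseline controller. Demands have bounded derivative and lie in a compact convex set. If zero thrust is interior to that set, the optimal worst-case ultimate error, as $\Omega\to\infty$, has order $\Omega^{-2}$ for switching controllers and order $\Omega^{-1}$ for continuous ones, even with memory and finite preview. We find the exact leading coefficient for continuous controllers in every dimension. If zero thrust is not interior, continuous controllers also attain $O(\Omega^{-2})$.

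## I. INTRODUCTION

Multirotors, rockets, and forward-only ground vehicles steer by turning an actuator that can only push. When the required thrust vanishes, the required direction is undefined. Willebeek-LeMair and Woolsey [1] showed that this *free-fall singularity* rules out exact tracking of all smooth references. They obtained practical complete tracking (PCT) in the plane, and later in three dimensions [2], for models with no slew limit.

The inputs in [1] are continuous in time, but the controller resets an attitude coordinate near free fall and thereby selects a turning direction. What does this discrete decision buy? We answer by limiting the slew rate and comparing the best controller with the best controller that depends continuously on the reference.

Qualitative obstructions to continuity are well known. Continuous feedback cannot globally stabilize an attitude [3], whereas hybrid feedback can [4]. Lizárraga [5] ruled out continuous asymptotic stabilizers of all feasible trajectories for a class of systems, and Baker and Wampler [6] found topological obstructions to inverse kinematics. Lamport [7] discusses the general difficulty of making a discrete decision continuously. In the other direction, Morin and Samson [8] obtain practical tracking for driftless systems by smooth feedback, using a small offset generated by a periodic function. Our continuous design borrows that idea. Actuator limits have also been studied at reversals of bidirectional propellers [9], [10]. In particular, [10] bounds the error caused by a rotor-rate limit from below, for all allocators. None of these results quantifies the gap considered here.

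Let $d$ be the dimension of the thrust vector and $R$ the largest admissible demand. Let $\rho$ be the distance from zero thrust to the nearest inadmissible demand. Under the assumptions of Section II, and for $\rho>0$, we make two contributions. First, the optimal ultimate error over all controllers has order $\Omega^{-2}$. Second, the optimal ultimate error over continuous controllers is asymptotic to $A_\star/\Omega$, where

$$A_\star=\begin{cases}\min\{c_1R,\;c_2\rho\},&d=2,\\ c_1\rho,&d\ge3.\end{cases}\tag{1}$$

The universal constants $c_1\approx1.79$ and $c_2\approx3.28$ are defined by one scalar differential equation. The two planar terms correspond to turning repeatedly in one direction and to swinging back and forth.

Section II states the problem and proves the lower bounds. Section III constructs matching controllers. Section IV evaluates the result for a multirotor, and Section V concludes.

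Throughout, $\|\cdot\|$ is the Euclidean norm, $\bar{\mathbb B}^d$ is the closed unit ball, $\mathrm e_i$ is a standard basis vector, and $x_+=\max\{x,0\}$. The matrix $\mathcal R_\phi$ rotates the first two coordinates through $\phi$. We write $\mathrm v(\psi)=(\cos\psi,\sin\psi)$ and $\eta(\psi)=(\sin\psi,-\cos\psi)$, so that $\eta'=\mathrm v$, $\mathrm v'=-\eta$, and $\mathrm e_1=\sin\psi\,\eta+\cos\psi\,\mathrm v$.

## II. PROBLEM FORMULATION

For $d\ge2$, consider

$$\dot x=f(t,x)+G\lambda u,\qquad \lambda\in\mathbb S^{d-1},\quad\|\dot\lambda\|\le\Omega,\quad u\ge0.\tag{2}$$

The drift $f$ is smooth and $\ell$-Lipschitz in $x\in\mathbb R^n$, and $G\in\mathbb R^{n\times d}$ is constant with $G^{\mathsf T}G=I$. As in [1], the thrust $u$ and the angular acceleration are piecewise continuous inputs with no upper bound. Thus $\lambda$ is $C^1$ and piecewise $C^2$.

Fix a nonempty compact convex set $K\subset\mathbb R^d$ and a number $J>0$. A *demand* is a smooth map $a:[0,\infty)\to K$ with $\|\dot a\|\le J$. It generates the reference $\dot x^\star=f(t,x^\star)+Ga$ and the error $e=x-x^\star$. The initial values of $x,x^\star,\lambda,\dot\lambda$ are arbitrary but fixed, and $\Omega>\|\dot\lambda(0)\|$. Set

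$$R=\max_{a\in K}\|a\|,\qquad \rho=\operatorname{dist}(0,\mathbb R^d\setminus K).$$

By convexity, there is a unit vector $\nu$ with $\nu^{\mathsf T}a\le\rho$ on $K$.

The following quantitative version of the baseline assumption in [1] is used only for the upper bounds.

**Assumption 1.** There is a smooth feedback $\kappa(t,e,x^\star,a)$, written $\kappa(t,e)$ along a reference, such that for every demand

$$\kappa(t,0)=a(t),\qquad\|\partial_e\kappa\|\le\ell,\qquad\|\partial_t\kappa\|\le\ell(1+\|e\|).$$

Moreover, there are $\Gamma,\alpha>0$, independent of the demand, such that for every continuous disturbance $q$ the solutions of $\dot z=f(t,x^\star+z)-f(t,x^\star)+G(\kappa(t,z)-a)+q$ obey

$$\|z(t)\|\le\Gamma e^{-\alpha(t-t_0)}\|z(t_0)\|+\Gamma\int_{t_0}^te^{-\alpha(t-\tau)}\|q(\tau)\|\,d\tau.\tag{3}$$

**Definition 1.** A *controller* assigns to each demand a pair $(\lambda,u)$ allowed by (2). For some finite preview $\tau_0\ge0$, the restriction of this pair to $[0,t]$ must depend only on the restriction of $a$ to $[0,t+\tau_0]$. The controller is *continuous* if locally uniform convergence of demands, with all their derivatives, implies locally uniform convergence of $\lambda$. Let $\Delta_{\rm all}(\Omega)$ and $\Delta_{\rm cont}(\Omega)$ be the infima of

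$$\sup_a\ \limsup_{t\to\infty}\|e(t)\|$$

over all controllers and over continuous controllers, respectively.

**Remark 1.** The continuous class contains locally Lipschitz dynamic time-varying feedbacks whose solutions exist for all time and respect (2). It also contains sampled-data laws of this kind with continuous updates. The initial attitude is fixed, so the obstruction in [3] plays no role.

To define the constants in (1), let $c>1$ and consider

$$H'=\sqrt{c^2-H^2}-\sin\psi,\qquad H(0)=c,\qquad 0\le\psi\le\pi.\tag{4}$$

Write $H_c$ for the solution and $Q=\sqrt{c^2-H^2}$. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Equation (4) has a unique solution. It satisfies $\sqrt{c^2-1}\le H\le c$, with $Q>0$ on $(0,\pi)$ and $H'\le0$ on $[0,\pi/2]$. The equations*

$$H_{c_1}(\pi/2)=\pi/2,\qquad\min_{[0,\pi]}\bigl(H_{c_2}(\psi)-\pi\sin\psi\bigr)=0\tag{5}$$

*determine unique constants $c_1\in[\pi/2,\sqrt{1+\pi^2/4}]$ and $c_2\in[\pi,\sqrt{1+\pi^2}]$. The minimum is attained at some $\psi_0\in(0,\pi)$, and $H_{c_2}'\le0$ on $[0,\psi_0]$.*

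These constants bound the error incurred when the thruster points opposite a unit demand, or reverses its swing at the angle $\pi+\psi_0$.

**Lemma 2.** *Let $i\in\{1,2\}$ and $0<c<c_i$. There are $S,\delta>0$ for which no absolutely continuous $E$, unit vector $\Lambda$ of class $C^1$, and $U\ge0$ satisfy*

$$\|E'-U\Lambda+\mathrm e_1\|\le\delta,\qquad\|\Lambda'\|\le1,\qquad\|E\|\le c$$

*on $[-S,S]$ together with the following condition:*

- *for $i=1$: $\Lambda(0)=-\mathrm e_1$;*
- *for $i=2$: $d=2$ and $\Lambda=\mathrm v(\psi)$, where $\psi$ is continuous and $\psi(s)\le\psi(0)=\pi+\psi_0$.*

Definition 1 allows the settling time to depend on the demand. The following lemma removes that dependence.

**Lemma 3.** *Suppose a controller gives $\limsup\|e\|<\Delta$ for every demand, and let $b\in K$. There are $T\ge1$ and a demand $a_0$, equal to $b$ on $[T-1,\infty)$, with this property: every demand that agrees with $a_0$ on $[0,T]$ gives $\|e\|\le\Delta$ on $[T-1,\infty)$.*

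*Proof.* We first seek $(a_0,T)$ such that all continuations of $a_0|_{[0,T]}$ give $\|e\|\le\Delta$ on $[T,\infty)$. Suppose there is no such pair. Given $(a_j,T_j)$, choose a continuation $a_{j+1}$ and a time $t_j\ge T_j$ with $\|e(t_j)\|>\Delta$, and set $T_{j+1}=t_j+\tau_0+1$. The $a_j$ stabilize on bounded intervals to a demand with $\|e(t_j)\|>\Delta$ for every $j$, a contradiction.

Now modify $a_0$ after $T$ by slowing it smoothly to rest and moving it slowly along a segment to $b$. Increasing $T$ gives the statement. ∎

**Theorem 1.** *If $\rho>0$, then $\liminf_{\Omega\to\infty}\Omega\,\Delta_{\rm cont}(\Omega)\ge A_\star$.*

*Proof.* Otherwise there is $\vartheta\in(0,1)$ such that, for arbitrarily large $\Omega$, some continuous controller has ultimate error less than $\Delta=\vartheta A_\star/\Omega$. Choose coordinates with $R\mathrm e_1\in K$, and apply Lemma 3 with $b=R\mathrm e_1$. All demands below agree with $a_0$ on $[0,T]$.

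Let $t_*\ge T$ and $A=\|a(t_*)\|\ge\rho$. Set

$$\Omega_1=\Omega+J/\rho,\qquad t=t_*+s/\Omega_1,\qquad E(s)=\Omega_1G^{\mathsf T}e(t)/A.$$

On bounded $s$-intervals, uniformly in the controller and the demand,

$$E'=\frac uA\lambda-\frac{a(t_*)}A+O(\Omega^{-1}),\qquad\|E\|\le(\vartheta+o(1))\frac{A_\star}A.\tag{6}$$

For large $\Omega$, Lemma 2 with $i=1$ therefore gives

$$\lambda(t_*)\ne-a(t_*)/A\quad\text{whenever }c_1A\ge A_\star.\tag{7}$$

*Case $d\ge3$.* For $p\in\rho\bar{\mathbb B}^d$, move the demand from $R\mathrm e_1$ to $p$ along a segment. Use one slow time profile for all $p$, ending at $t_*$. The map $p\mapsto-\rho\lambda_p(t_*)$ is continuous, so it has a fixed point by Brouwer's theorem. There $\|p\|=\rho$ and $\lambda_p(t_*)=-p/\rho$, contradicting (7).

*Case $d=2$.* Write $\lambda=\mathrm v(\theta)$, lifting from a fixed initial angle. Then $\theta$ is jointly continuous in time and the demand. The pairs $(a,t)$ with $t\ge T$ and $a(t)=R\mathrm e_1$ form a path-connected set: interpolate linearly to $a_0$, then vary $t$. By (7), $\theta$ avoids $\pi+2\pi\mathbb Z$ on this set. After adding one fixed multiple of $2\pi$,

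$$|\theta(t)|<\pi\quad\text{whenever }t\ge T\text{ and }a(t)=R\mathrm e_1.\tag{8}$$

Let $\varrho(\xi)\mathrm v(\phi(\xi))$, $0\le\xi\le1$, be a smooth path that goes radially from $R\mathrm e_1$ to $\rho\mathrm e_1$, circles the origin twice clockwise at radius $\rho$, and returns radially. It lies in $K$, with $\phi(0)=0$ and $\phi(1)=-4\pi$. Let $\xi(t)\in[0,1]$ be a slow smooth bump that attains $1$ and is supported in $[T+1,T'-1]$. For $p\in[0,1]$ and $t\ge T$, define

$$a_p(t)=\varrho(p\xi(t))\,\mathrm v(\phi(p\xi(t))),\qquad\psi_p(t)=\theta_p(t)-\phi(p\xi(t)).$$

The maximum of $\psi_p$ over $[T,T']$ is continuous in $p$. By (8), it is less than $\pi$ for $p=0$ and greater than $3\pi$ for $p=1$. For some $p$ it thus equals $\pi+\psi_0$. Again by (8), it is attained at a time $t_*\in[T+1,T'-1]$.

Express (6) in the frame that rotates with $a_p$. This frame turns at a rate of at most $J/\rho$. The change therefore adds $O(\Omega^{-1})$ to the equation and gives $|d\psi_p/ds|\le1$. Since $A_\star/A\le c_2$, this contradicts Lemma 2 with $i=2$. ∎

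**Remark 2.** The proof of Lemma 3 also applies to the thrust error. Combined with the Brouwer argument, it shows that no continuous controller gives $\limsup\|\lambda u-a\|<\rho$ for all demands, whatever its slew rate. Keeping the thrust in a small ball about the demand, as in [1], thus requires discontinuous dependence on the reference.

**Theorem 2.** *If $\rho>0$, then $\Delta_{\rm all}(\Omega)\ge J/(10\,\Omega^2)$ for all large $\Omega$.*

*Proof.* Choose a periodic demand equal to $J(t-t_j)\mathrm e_1$ on intervals of fixed length about times $t_j\to\infty$. Let $p$ be a unit vector within angle $\pi/4$ of both $-\lambda(t_j)$ and one of $\pm\mathrm e_1$. Then $p^{\mathsf T}\lambda\le0$ for $|t-t_j|\le\tau:=\pi/(4\Omega)$. On one half of this interval, $p^{\mathsf T}a\ge J|t-t_j|/\sqrt2$.

If $\|e\|\le\Delta$ there, integrating $p^{\mathsf T}G^{\mathsf T}\dot e$ over that half gives $(2+\ell\tau)\Delta\ge J\tau^2/(2\sqrt2)$. The claim follows from $\pi^2/(64\sqrt2)>1/10$. ∎

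## III. CONTROLLER DESIGN

Both controllers use the same sampled outer loop, which regulates the integral of the thrust error. They differ in how the inner loop realizes a command. Neither uses preview.

### A. Inner-loop Design

#### 1) Specifying the Interface

At times $t_k=t_0+kh$, the outer loop issues commands $b_k\in\mathbb R^d$, with $b_{-1}=0$. The inner loop must supply a known *ripple* $r(b,t)$, with $r(0,t)=0$, such that for $t\in[t_k,t_{k+1}]$

$$\|r(b,t)-r(b',t)\|\le Lh\|b-b'\|,\tag{9}$$

$$\Bigl\|\int_{t_k}^t(\lambda u-b_k)\,d\tau-r(b_k,t)+r(b_k,t_k)\Bigr\|\le Lh\bigl(\|b_k-b_{k-1}\|+h\bigr).\tag{10}$$

Here $L\ge1$ must be independent of $h$. Before $t_0$, thrust is off and the actuator moves to the state required by the inner loop. This start-up does not depend on the demand.

Fix a smooth step $\zeta$ from $0$ to $1$ on $[0,1]$, constant near the endpoints, with $0\le\zeta'\le4/\pi$. If $b_k=m_k\sigma_k$ with $m_k\ge0$, $\|\sigma_k\|\le1$, and $|m_k-m_{k-1}|\le\|b_k-b_{k-1}\|$, the triangle inequality gives

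$$m_k\|\sigma_k-\sigma_{k-1}\|\le2\|b_k-b_{k-1}\|.\tag{11}$$

#### 2) A Switching Inner Loop

Take $h=4/\Omega$ and start at rest, with $\sigma_{-1}=\lambda(t_0)$. Set $\sigma_k=b_k/\|b_k\|$, or $\sigma_k=\sigma_{k-1}$ if $b_k=0$. On $[t_k,t_{k+1})$, apply $u=\|b_k\|$ and turn from $\sigma_{k-1}$ to $\sigma_k$ along a shortest arc, with time profile $\zeta((t-t_k)/h)$.

The slew limit holds because the arc has length at most $\pi$. By (11), conditions (9) and (10) hold with $r=0$ and $L=2$.

#### 3) Constructing Maneuvers

A continuous inner loop cannot always avoid pointing opposite the command. We arrange for this to happen during brief, prepared maneuvers.

A *loop* is a 1-Lipschitz curve $\gamma:\mathbb R\to\mathbb S^{d-1}$ equal to $\mathrm e_1$ outside a bounded interval. Its *cost* is the infimum of $\sup\|E\|$ over solutions of

$$E'=U\gamma-\mathrm e_1,\tag{12}$$

where $U\ge0$ is smooth and equals $1$ outside a bounded interval. No boundary values are imposed on $E$.

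Let $\chi(s)=\min\{2\pi,s_+\}$. We use two families of loops.

*Circles.* For $p\in\bar{\mathbb B}^{d-2}$, let $\beta=\beta(\|p\|)$ be smooth and nondecreasing, equal to $\|p\|$ near $0$ and to $\pi/2$ near $1$. Put $n_p=(\cos\beta,0,\sin\beta\,p/\|p\|)$, with $n_0=\mathrm e_1$. For either choice of sign, define

$$\gamma_p(s)=\mathrm e_1+\cos\beta\,\bigl[(\cos\psi-1)n_p\pm\sin\psi\,\mathrm e_2\bigr],\qquad\psi=\chi(s+\pi).\tag{13}$$

For $d=2$, there is only the value $p=0$.

*Swings.* For $d=2$ and $\Psi\in[-2,10]$, define $\gamma_\Psi(s)=\mathrm v(\chi(\Psi-|s|))$.

**Lemma 4.** *Every circle has cost at most $c_1$. Every swing has cost at most $c_2$.*

The proof is in Appendix C. A *maneuver* is a smooth triple $(\Lambda,U,E)$ with $\Lambda$ a loop, $U\ge0$, and $E'=U\Lambda-\mathrm e_1$, which equals the *trivial* triple $(\mathrm e_1,1,0)$ outside a bounded interval.

Fix $\varepsilon>0$. Mollify $\chi$ and $|s|$ with a nonnegative even kernel of small support, keeping the same notation. One planar maneuver is the *single turn*, with $\Lambda=\mathrm v(\chi(s))$. Thrust is off while $\Lambda$ moves. Short pulses along $\mathrm e_1$ before and after the motion center the error and return it to zero, so that $\|E\|<\pi+\varepsilon\le c_2+\varepsilon$. Its mirror image in the first axis is the clockwise single turn.

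**Lemma 5.** *For sufficiently fine mollification, the circles and swings give smooth families of maneuvers with a common bounded support and with $\|E\|\le c_1+\varepsilon$ and $\|E\|\le c_2+\varepsilon$, respectively. Each $\Lambda$ equals the mollified loop on an interval containing that loop's motion, and stays within distance $1$ of $\mathrm e_1$ elsewhere.*

*The maneuvers are trivial near $\|p\|=1$ and near $\Psi=-2$. For $\Psi=10$, the maneuver is a counterclockwise single turn followed by a clockwise one.*

*Proof.* Let $c_i$ be the relevant constant. For a fixed pair $(U,E(0))$, the inequality $\sup\|E\|<c_i+\varepsilon$ in (12) persists under small uniform changes of the loop on a bounded interval. By Lemma 4 and compactness, finitely many pairs cover the family, and they still do so after fine mollification.

Near $\|p\|=1$ and $\Psi=-2$, use only the trivial pair. Near $\Psi=10$, use only the pair belonging to the two single turns. Equation (12) is affine in $(U,E)$, so a partition of unity in the parameter combines these choices and preserves the bound.

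Outside a common interval, $E$ now has constant values $E^-$ and $E^+$. On these tails, replace it by $\xi(s)E^\pm$, where $\xi$ is a slowly varying cutoff, and define $U$ and $\Lambda$ by $U\Lambda=\mathrm e_1+\xi'E^\pm$. All requirements hold when $\xi'$ and $\xi''$ are small. ∎

#### 4) Assembling Periodic Patterns

A *$(c,\varepsilon)$-pattern* consists of smooth maps $\Lambda(\sigma,s)\in\mathbb S^{d-1}$, $U(\sigma,s)\ge0$, and $E(\sigma,s)\in\mathbb R^d$, with a common period $P$ in $s$. The map $\Lambda$ is defined for all $\sigma\in\bar{\mathbb B}^d$ and satisfies $\|\partial_s\Lambda\|\le1$. The maps $U,E$ are defined for $\sigma\in\mathbb S^{d-1}$, where

$$\partial_sE=U\Lambda-\sigma,\qquad\|E\|\le c+\varepsilon,\qquad\frac1P\int_0^P\|E\|\,ds\le\varepsilon.\tag{14}$$

The pattern is *localized* if $E(\sigma,\cdot)=0$ whenever $\nu^{\mathsf T}\sigma<1/(1+\varepsilon)$. Defining $\Lambda$ on the whole ball removes the free-fall singularity. Localization confines the ripple to directions in which demands are no larger than $(1+\varepsilon)\rho$.

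**Lemma 6.** *For every $\varepsilon>0$ there is a $(c_1,\varepsilon)$-pattern, which can be localized if $d\ge3$. For $d=2$ there is also a localized $(c_2,\varepsilon)$-pattern.*

*Proof. Circles.* Let $(\Lambda_p,U_p,E_p)$ be the circle maneuvers, supported in $[-k_0,k_0]$. Choose a smooth embedding $\iota$ of $\bar{\mathbb B}^{d-2}$ into $\{\sigma\in\mathbb S^{d-1}:\sigma_1>0,\ \sigma_2=0\}$. Choose smooth rotations $O_p$ with $O_p\mathrm e_1=\iota(p)$. For $d\ge3$, use coordinates with $\nu=\mathrm e_d$, and place the image of $\iota$ where $\nu^{\mathsf T}\sigma>1/(1+\varepsilon)$. The rotations $\mathcal R_\phi$ preserve this cap.

For $k\ge k_0$, define a smooth self-map of the sphere by

$$F_k(\mathcal R_\phi\iota(p))=\mathcal R_\phi O_p\Lambda_p(k\phi),\qquad|\phi|\le\pi,$$

and by $F_k(\sigma)=\sigma$ elsewhere. In these coordinates,

$$F_k(\sigma)+\sigma=\mathcal R_\phi O_p\bigl(\Lambda_p(k\phi)+\mathrm e_1\bigr).$$

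By (13) and Lemma 5, this vanishes only at $p=0$, $\phi=0$. There the bracket has $\phi$-derivative $\mp k\mathrm e_2$ and $p_j$-derivatives $-2\mathrm e_{j+2}$. Hence $-F_k$ has one fixed point, which is nondegenerate, and the sign in (13) can be chosen to make its index $+1$.

The Lefschetz formula equates this index with $1+(-1)^{d-1}\deg(-F_k)=1-\deg F_k$. Thus $\deg F_k=0$. By Hopf's theorem, a smooth self-map of the sphere of degree zero extends smoothly to the ball. Both theorems are in [11].

Build an extension $F$ of $F_k$ as follows. On $\frac12\le\|\sigma\|\le1$, put $F(\sigma)=F_{k'}(\sigma/\|\sigma\|)$, where $k'\in[k_0,k]$ depends smoothly on the radius, equals $k_0$ near $\frac12$, and equals $k$ at $1$. On the inner ball, use one extension of $F_{k_0}$ that is independent of $k$ and radially constant near its boundary. Set

$$\Lambda(\sigma,s)=\mathcal R_{-s/k}F(\mathcal R_{s/k}\sigma),\qquad P=2\pi k.$$

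On the shell, $\Lambda$ is either constant in $s$ or a periodic repetition of $\mathcal R_\phi O_p\Lambda_p(k'\phi+k's/k)$. Its speed is therefore at most $1$. On the inner ball its speed is $O(1/k)$.

For $\sigma=\mathcal R_\phi\iota(p)$, let $U$ and $E$ be the periodic repetitions of $U_p(k\phi+s)$ and $\mathcal R_\phi O_pE_p(k\phi+s)$. Elsewhere on the sphere, put $U=1$ and $E=0$. The mean of $\|E\|$ is $O(1/k)$, so a large $k$ gives the required pattern.

*Swings.* For large $P$, form a closed path of $P$-periodic triples in three stages.

1. Run through the swing maneuvers from $\Psi=-2$ to $\Psi=10$, repeating each with period $P$. This ends with a counterclockwise turn centered at $-s_0$ and a clockwise turn centered at $s_0=10-\pi$.
2. Slide the clockwise turn from $s_0$ to $P-3s_0$. The result is the mirror image of the end of stage 1, translated by $P-2s_0$.
3. Run the correspondingly mirrored and translated stage 1 backward, ending at the trivial triple.

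Parameterize the path smoothly, making it stationary near its ends and junctions. At the phase $s=P/2$, the lifted angle of $\Lambda$ changes only in stage 2, where it gains $2\pi$.

For $\sigma=\mathrm v(\phi)$, use a triple from this path with $\Lambda$ and $E$ rotated by $\mathcal R_\phi$. Traverse the path backward as $\phi$ increases across a short arc about $\nu$, and use the trivial triple elsewhere. Then $\Lambda$ has winding number zero in $\phi$. It also has winding number zero in $s$, since the path starts at a constant.

Consequently $\Lambda=\mathrm v(\Theta)$ for a smooth real function $\Theta$ on $\mathbb S^1\times\mathbb R/P\mathbb Z$ with $|\partial_s\Theta|\le1$. Extend $\Theta$ to the disk by multiplying $\Theta(\sigma/\|\sigma\|,s)$ by a radial cutoff in $[0,1]$ that vanishes near zero and equals $1$ on the boundary. The speed bound persists, and the mean of $\|E\|$ is $O(1/P)$. ∎

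#### 5) A Continuous Inner Loop

Fix a $(c,\varepsilon)$-pattern and a positive integer multiple $\bar P$ of its period with $\varepsilon\bar P\ge3\max\|\partial_\sigma\Lambda\|$. Set

$$h=\frac{(1+\varepsilon)\bar P}\Omega,\quad s=\frac{\bar P(t-t_0)}h,\quad m_k=\max\{\|b_k\|,h\},\quad\sigma_k=\frac{b_k}{m_k}.$$

On $[t_k,t_{k+1})$, put $\sigma(t)=\sigma_{k-1}+\zeta((t-t_k)/h)(\sigma_k-\sigma_{k-1})$ and prescribe

$$\lambda=\Lambda(\sigma(t),s),\qquad u=\|b_k\|\,U\Bigl(\frac{b_k}{\|b_k\|},s\Bigr),\qquad r(b,t)=\frac h{\bar P}\|b\|\,E\Bigl(\frac b{\|b\|},s\Bigr).\tag{15}$$

The last two expressions are zero for a zero command. All three depend continuously on the commands. The direction is smooth in time, and

$$\|\dot\lambda\|\le\bigl(\bar P+\tfrac8\pi\max\|\partial_\sigma\Lambda\|\bigr)/h\le\Omega.$$

Condition (9) holds because the degree-one homogeneous extension of a smooth function on the sphere is Lipschitz. If $\|b_k\|\ge h$, then (14) gives

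$$\lambda u-b_k-\partial_tr(b_k,t)=u\,\bigl(\Lambda(\sigma(t),s)-\Lambda(\sigma_k,s)\bigr),$$

which is $O(\|b_k-b_{k-1}\|)$ by (11). If $\|b_k\|<h$, every term on the left of (10) is $O(h^2)$. Hence (10) holds, with $L$ depending only on the pattern and $\bar P$.

### B. Long-term Behavior of the Composite System

The outer loop carries a state $w\in\mathbb R^d$, with

$$\dot w=\lambda u-\kappa(t,z),\qquad z=e-Gw,\qquad w(t_0)=0.$$

With $\mu=1/(16L)$, it issues the commands

$$b_k=\kappa(t_k,z(t_k))-\frac\mu h\,y_k,\qquad y_k=w(t_k)-r(b_{k-1},t_k).\tag{16}$$

The differential equations are globally Lipschitz in the state on each sampling interval, so solutions exist for all time. With the inner loop (15), induction on $k$ shows that the controller is continuous.

**Lemma 7.** *Suppose Assumption 1, (9), and (10) hold. For all small $h$ and every demand,*

$$\limsup_{k\to\infty}\|b_k-a(t_k)\|\le Ch,\qquad\limsup_{t\to\infty}\|e\|\le r_\infty+C_0r_1+Ch^2.$$

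*Here $r_\infty$ and $r_1$ are the upper limits, as $k\to\infty$, of the maximum and the mean of $\|r(b_k,\cdot)\|$ on $[t_k,t_{k+1}]$, and $C_0=\Gamma\ell e^{2\alpha}/\alpha$. The constant $C$ and the threshold for $h$ depend only on $L,R,\ell,\Gamma,\alpha$.*

*Proof.* Take $h\le1$, and allow $C$ to change between lines. We have

$$\dot z=f(t,x^\star+z+Gw)-f(t,x^\star)+G(\kappa(t,z)-a),$$

so (3) applies with $\|q\|\le\ell\|w\|$. Let $N_k$ be the maximum of $1+\|z\|+\|w\|$ on $[t_k,t_{k+1}]$. On that interval, $\|\frac d{dt}\kappa(t,z(t))\|\le CN_k$.

Put $D_k=h\|b_k-b_{k-1}\|$ and $y(t)=w(t)-r(b_k,t)$, so that $y(t_{k+1})=y_{k+1}$. Integrating $\dot w$ and using (9), (10), and (16) gives

$$\Bigl\|y(t)-\Bigl(1-\mu\frac{t-t_k}h\Bigr)y_k\Bigr\|\le2LD_k+Ch^2N_k.$$

It follows that

$$\begin{aligned}\|y_{k+1}\|&\le(1-\mu)\|y_k\|+2LD_k+Ch^2N_k,\\ D_{k+1}&\le\mu\|y_{k+1}-y_k\|+Ch^2N_k\le\mu^2\|y_k\|+2\mu LD_k+Ch^2N_k.\end{aligned}$$

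Since $\mu=1/(16L)$, the quantity $V_k=\|y_k\|+8LD_k$ satisfies

$$V_{k+1}\le(1-\mu/2)V_k+Ch^2N_k.\tag{17}$$

On $[t_k,t_{k+1}]$ we also have

$$\|y\|\le V_k+Ch^2N_k,\qquad\|w\|\le\|y\|+Lh\|b_k\|\le C(V_k+hN_k).\tag{18}$$

Combining (3), (17), and (18) yields $\max_{j\le k}N_j\le C'+Ch\max_{j\le k}N_j$, where $C'$ may depend on the data at $t_0$ but not on $k$. Thus $N_k$ is bounded for small $h$. Taking upper limits in the same estimates gives $\limsup N_k\le1+Ch\limsup N_k$, so $\limsup N_k\le2$.

Consequently $\limsup V_k$ and $\limsup\|y\|$ are $O(h^2)$, while $\limsup\|w\|$ and $\limsup\|z\|$ are $O(h)$. The first claim follows from (16).

Finally, insert $\|q\|\le\ell(\|y\|+\|r\|)$ into (3) and sum over the sampling intervals. Since $he^{\alpha h}/(1-e^{-\alpha h})\le e^{2\alpha}/\alpha$, this gives $\limsup\|z\|\le C_0r_1+Ch^2$. The second claim follows from $e=z+G(y+r)$. ∎

**Theorem 3.** *Under Assumption 1, $\Delta_{\rm all}(\Omega)=O(\Omega^{-2})$. For every $\delta>0$ there is $C_\delta$ such that, for all large $\Omega$,*

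$$\Delta_{\rm cont}(\Omega)\le(1+\delta)\frac{A_\star}\Omega+\frac{C_\delta}{\Omega^2}.$$

*Proof.* The switching inner loop has $r=0$ and $h=4/\Omega$, so Lemma 7 gives the first claim.

For the continuous inner loop, Lemma 7 gives $\|b_k\|\le R+O(h)$ for large $k$. If the pattern is localized and $r(b_k,\cdot)\ne0$, it gives instead

$$\|b_k\|\le(1+\varepsilon)\nu^{\mathsf T}b_k\le(1+\varepsilon)\rho+O(h).$$

Let $A=\rho$ for a localized pattern and $A=R$ otherwise. By (14), (15), and Lemma 7,

$$\limsup\|e\|\le(1+\varepsilon)^2(c+\varepsilon+C_0\varepsilon)\frac A\Omega+\frac{C_\varepsilon}{\Omega^2}.$$

Lemma 6 provides a pattern with $cA=A_\star$. Since $C_0$ is independent of $\varepsilon$, a small $\varepsilon$ completes the proof. ∎

Theorems 1–3 together give the main result.

**Corollary 1.** *Consider (2) under Assumption 1, as $\Omega\to\infty$. If $0$ is interior to $K$, then $\Delta_{\rm all}(\Omega)=\Theta(\Omega^{-2})$ and*

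$$\lim_{\Omega\to\infty}\Omega\,\Delta_{\rm cont}(\Omega)=\begin{cases}\min\{c_1R,\;c_2\rho\},&d=2,\\ c_1\rho,&d\ge3.\end{cases}$$

*Otherwise, both $\Delta_{\rm all}$ and $\Delta_{\rm cont}$ are $O(\Omega^{-2})$.*

The limit is independent of $f$ and $J$. In particular, restricting the reference to vary slowly does not reduce the leading error of a continuous controller.

## IV. MULTIROTOR EXAMPLE

Let $x$ consist of position and velocity, with acceleration $\lambda u-g\mathrm e_d$. Feedforward of the demand plus proportional-derivative feedback with positive gains satisfies Assumption 1. If reference accelerations are bounded by $\bar a$ and jerks by $J$, then

$$K=g\mathrm e_d+\bar a\bar{\mathbb B}^d,\qquad\rho=(\bar a-g)_+,\qquad R=\bar a+g.$$

Continuous controllers therefore attain second-order accuracy exactly when $\bar a\le g$. This is the threshold that appears in the designs, surveyed in [1], which exclude accelerations faster than gravity.

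The simulation in [1] has $g=9.81$ and peak acceleration about $15.75$. For that envelope, the optimal continuous error is asymptotically about $19.5/\Omega$ in the plane and $10.7/\Omega$ in three dimensions. In the plane, the swinging pattern is optimal for $g<\bar a\le g(c_2+c_1)/(c_2-c_1)\approx3.4g$, and repeated turning is optimal above that value. The decimals come from a truncated power series solution of (4) and are not used in any proof.

## V. CONCLUSIONS

For the systems considered here, continuous dependence on the reference costs one order of accuracy in the slew rate whenever free fall is interior to the demand set. The leading error is determined by the depth of free fall in that set and, in the plane, also by the largest demand. A sampled controller that selects shortest arcs attains the optimal second order.

Several questions remain open. We have not determined the leading coefficient of $\Delta_{\rm all}$. The continuous construction uses thrust pulses and rapid changes of angular velocity, so thrust and torque limits may change (1). Anisotropic or state-dependent actuation matrices, and objectives that measure position alone, also require further analysis.

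## APPENDIX

### A. Proof of Lemma 1

Extend the right side of (4) as $\sqrt{(c^2-H_+^2)_+}-\sin\psi$. This is bounded, continuous, and nonincreasing in $H$. Solutions therefore exist, are unique forward in $\psi$, obey the comparison principle, and depend continuously on $c$.

The constants $\sqrt{c^2-1}$ and $c$ are a subsolution and a supersolution, which gives the bounds on $H$. If $H=c$ at an interior point, then $H'<0$ at a maximum, which is impossible. Hence $Q>0$ on $(0,\pi)$.

Let $B=\sqrt{c^2-\sin^2\psi}$, so that $H'$ has the sign of $B-H$. On $[0,\pi/2]$, $B$ is a subsolution, and so $H'\le0$. On $[\pi/2,\pi]$, $B$ is a supersolution, so $H'$ stays nonnegative once it is nonnegative there.

For $\tilde c>c$, the function $(\tilde c/c)H_c$ is a subsolution for $\tilde c$. Thus $H_c$ increases strictly with $c$. Together with the bounds on $H$, this gives the existence, uniqueness, and ranges of $c_1$ and $c_2$.

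Since $H>0$, the point $\psi_0$ is interior. If $\psi_0>\pi/2$, then $H'_{c_2}(\psi_0)=\pi\cos\psi_0<0$, so $H'_{c_2}<0$ on $[\pi/2,\psi_0]$. In all cases $H'_{c_2}\le0$ on $[0,\psi_0]$. ∎

### B. Proof of Lemma 2

Let $H=H_{c_i}$ and fix $\vartheta\in(c/c_i,1)$. Choose a small $\psi_1>0$, and then $\delta>0$, so that:

- $\vartheta H>c+\delta$ on $[0,\psi_1]$;
- $(1-\vartheta)\sin\psi\ge2\delta$ on $[\psi_1,\max\{\pi/2,\psi_0\}]$;
- $\delta\le\vartheta\min H$ and $2\delta c_i\le\vartheta^2c_i^2-c^2$.

For any unit vector $n$, the last condition and $\|E\|\le c$ give

$$n^{\mathsf T}E\ge\vartheta H-\delta\quad\Longrightarrow\quad\|E-(n^{\mathsf T}E)n\|\le\vartheta Q.\tag{19}$$

The hypotheses are invariant under $(E,\Lambda,U)(s)\mapsto(-E,\Lambda,U)(-s)$. It therefore suffices to show that they force a fixed linear functional of $E(0)$ to be negative.

*Case $i=1$.* Take $S=\pi$. On $[-\pi/2,0]$ we have $\mathrm e_1^{\mathsf T}\Lambda\le0$. On $[-\pi,-\pi/2]$, define $n$ by

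$$n'=(\Lambda'\Lambda^{\mathsf T}-\Lambda\Lambda'^{\mathsf T})n,\qquad n(-\pi/2)=\mathrm e_1.$$

Then $n$ is a unit vector, $\|n'\|\le1$, and $n^{\mathsf T}\Lambda$ is a nonpositive constant. With $\psi=s+\pi$, the speed bound gives $n^{\mathsf T}\mathrm e_1\ge\sin\psi$.

The function $W=n^{\mathsf T}E-\vartheta H(\psi)$ is less than $-\delta$ for $\psi\le\psi_1$. Almost everywhere on $\{W\ge-\delta\}$, (19) gives

$$W'\le\vartheta Q-\sin\psi+\delta-\vartheta(Q-\sin\psi)\le-\delta.$$

Thus $W(-\pi/2)\le-\delta$, and (5) yields $\mathrm e_1^{\mathsf T}E(-\pi/2)<\vartheta\pi/2$. On $[-\pi/2,0]$ we have $\mathrm e_1^{\mathsf T}E'\le-1+\delta\le-\vartheta$. Hence $\mathrm e_1^{\mathsf T}E(0)<0$.

*Case $i=2$.* Define

$$W=\begin{cases}\eta(\psi_+)^{\mathsf T}E-\vartheta H(\psi_+),&\psi\le\psi_0,\\ \eta(\psi_0)^{\mathsf T}E-\vartheta(\pi+\psi_0-\psi)\sin\psi_0,&\psi_0\le\psi\le\pi+\psi_0.\end{cases}$$

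The formulas agree at $\psi_0$ by (5). So $W$ is absolutely continuous, $W\le c$, and $W<-\delta$ when $\psi\le\psi_1$.

Where $W\ge-\delta$ and $\psi<\psi_0$, we have $|H'|=\sin\psi-Q$, and (19) gives

$$W'\le-\sin\psi+\delta+\vartheta(Q+|H'|)\le-\delta.$$

Where $\psi\ge\psi_0$, we have $\eta(\psi_0)^{\mathsf T}\mathrm v(\psi)\le0$, so almost everywhere

$$W'\le-(1-\vartheta)\sin\psi_0+\delta\le-\delta.$$

Thus $W'\le-\delta$ almost everywhere on $\{W\ge-\delta\}$. For $S>(c+\delta)/\delta$, this forces $\eta(\psi_0)^{\mathsf T}E(0)=W(0)\le-\delta$. ∎

### C. Proof of Lemma 4

In estimating costs, we may use integrable thrusts and finitely many impulses along the current direction. Approximating these by smooth thrusts increases $\sup\|E\|$ by arbitrarily little, since balls are convex. To *coast* means to set $U=0$.

By (4), the curve $X(\psi)=H\eta+Q\mathrm v$ has norm $c$ and satisfies

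$$X'=U\mathrm v-\mathrm e_1,\qquad U=H+Q'+\cos\psi=\frac HQ\sin\psi+\cos\psi.\tag{20}$$

This $U$ is integrable near zero because $Q$ is monotone there.

*Circles.* Take $c=c_1$ and use $\psi\in[0,2\pi]$ as time. Follow (20) to $X(\pi/2)=(\pi/2,Q(\pi/2))$, and coast until $3\pi/2$. Finish with

$$X(2\pi-\psi)=\operatorname{diag}(-1,1)X(\psi),\qquad U(2\pi-\psi)=U(\psi).$$

This solves the planar equation with $\|X\|\le c_1$.

Define $Y$ by $Y'=U-1$ and $Y(\pi)=0$. It is odd about $\pi$ and equals $\pi-\psi$ while coasting. On $(0,\pi/2]$ it increases, since $U\ge H\ge\pi/2$. Using $Q\le1$ and $c_1\le2$,

$$Y(0)=\pi-\int_0^{\pi/2}U\,d\psi\ge\pi-\frac{\pi c_1}2-2\ge-c_1.$$

Hence $|Y|\le c_1$. For the circle (13), put $\mathrm e_\perp=\mathrm e_1-\cos\beta\,n_p$, which is orthogonal to $n_p$ and $\mathrm e_2$ and has norm $\sin\beta$. Then

$$E=\cos\beta\,(X_1n_p\pm X_2\mathrm e_2)+Y\mathrm e_\perp$$

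solves (12) with the same $U$, and $\|E\|\le c_1$.

*Swings.* Take $c=c_2\ge\pi$. The case $\Psi\le0$ is trivial. For $\Psi\ge2\pi$, coasting from $\pi\mathrm e_1$ to $-\pi\mathrm e_1$ during each turn, with impulses along $\mathrm e_1$ between turns, gives cost at most $\pi$.

For $0<\Psi<2\pi$, use $\psi\in[0,\Psi]$ as time on the outward swing. It suffices to reach $E=0$ at $\psi=\Psi$ within the disk of radius $c_2$, because $E(s)=-E(-s)$ then supplies the return.

(a) If $\Psi\le\pi$, coast from $\Psi\mathrm e_1$.

(b) Let $\Psi=\pi+\varphi$ with $0<\varphi\le\pi-\frac23$. By Lemma 1,

$$Q/H\le(\pi^2-1)^{-1/2}<\tan\tfrac13,$$

so $U\ge0$ in (20) on $(0,\varphi]$. By (5), $\tau=\pi\sin\varphi/H(\varphi)$ lies in $[0,1]$. On $[0,\varphi]$, use thrust $\tau U$ and

$$E=\tau X(\psi)+(1-\tau)(\varphi-\psi)\mathrm e_1.$$

This stays in the disk and ends at $\pi\mathrm e_1+b\,\mathrm v(\varphi)$, where

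$$b=\pi\Bigl(\frac{Q(\varphi)}{H(\varphi)}\sin\varphi-\cos\varphi\Bigr)\le\pi,$$

because $Q/H\le\tan\frac13\le\cot(\varphi/2)$. If $b<0$, apply an impulse to reach $\pi\mathrm e_1$. Coasting for time $\pi$ then leads to $-b_+\mathrm v(\Psi)$, and a last impulse gives $E=0$. Each of these segments has its endpoints in the disk.

(c) Let $\Psi=2\pi-\varphi$ with $0<\varphi\le\frac23$. Start at $x_0\mathrm e_1$, where $x_0=\Psi-\pi(\cos\varphi+\sin\varphi)\in[1,\pi]$. Coast until $\psi=\pi/4$ and apply the impulse $\pi\sin\varphi\,(1,1)$. This gives

$$E=(\Psi-\pi/4-\pi\cos\varphi,\ \pi\sin\varphi).$$

The first coordinate lies in $[0,\pi\cos\varphi]$, since $2\pi(1-\cos\varphi)\le\pi\varphi^2\le\varphi+\pi/4$. Thus $\|E\|\le\pi$. Coasting until $\psi=\Psi$ leads to $-\pi\mathrm v(\Psi)$, and a last impulse gives $E=0$. ∎
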